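# Computational Analysis of Listwise Learning to Rank: A Classification of Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which analytic listwise models can be trained in polynomial time. We fix the list length and allow any real-analytic map from document scores to strictly positive probabilities on a finite label set. The learner must return a norm-bounded linear ranker whose expected likelihood loss is within $\varepsilon$ of the best, for any distribution of features. We show that every model has two critical values of the norm bound. For arbitrary labels, training takes polynomial time up to the first value, where the loss stops being convex, and is NP-hard beyond it. For labels generated by the model, training takes polynomial time below the second value and is NP-hard above it. The second value is where the level sets of the model stop being locally convex. For such labels we also give a general algorithm with running time $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$ in dimension $d$. Under Gap-ETH and a nondegeneracy condition, its exponent is optimal up to a logarithmic factor. Finally, we compute the critical values for several transformation functions and forms of feedback.

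## 1. Introduction

A learning-to-rank system scores the documents of a query and sorts them by score. In the listwise approach, the scoring function is trained with a loss that depends on all the scores of a query at once. ListNet (Cao et al., 2007) and ListMLE (Xia et al., 2008) obtain such a loss from a probability model on permutations. Other choices of transformation function, annotator noise or user feedback give many further models, and one would like to know which are suitable for learning.

Lan et al. (2009) approached this question through generalization. They viewed a listwise algorithm as an outer loss composed with an inner linear ranker, and compared outer functions by bounding Rademacher averages. It is now known that $\tilde O(1/\varepsilon^2)$ queries suffice for every Lipschitz outer loss (Tewari & Chaudhuri, 2015). To benefit from these bounds, however, one has to minimize the risk, which is generally not convex.

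The known computational results concern special cases. When the labels follow the model, efficient algorithms exist for monotone links of one score (Kalai & Sastry, 2009; Kakade et al., 2011) and for links that are gradients of convex functions (Agarwal et al., 2014). Kernel methods handle other smooth functions, but do not return a linear model (Shalev-Shwartz et al., 2011). Zhang et al. (2015) return a linear model for any Lipschitz loss of one score, in time exponential in $\tilde O(1/\varepsilon^2)$, and prove hardness for one piecewise linear loss. Hardness is also known for particular neural networks (Blum & Rivest, 1992; Šíma, 2002; Goel et al., 2021). We know of no earlier criterion that decides the question for a general outer function.

We give such a criterion for all analytic models with a fixed list length and a finite label set. When the labels follow the model, the criterion is the following: *if two nearby score vectors produce the same label distribution, then so must every score vector between them.* No convexity of the loss, monotonicity or identifiability is needed.

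To prove sufficiency, we estimate the label distribution with the kernel method of Shalev-Shwartz et al. (2011). We then locate the scores roughly by random guessing, in the spirit of Zhang et al. (2015). Together these confine the true scores of most queries to known convex sets, and a convex program finds the ranker.

To prove necessity, we use a segment that leaves a level set as a Boolean variable. Bodirsky et al. (2012) used this idea for semi-algebraic constraint satisfaction. Here it must work under a fixed norm bound, with noisy labels, and with no constraints other than those the model supplies.

The contributions, for norm-bounded linear rankers and the likelihood loss, are:

1) the norm threshold between polynomial time and NP-hardness when the labels follow the model, with only the threshold value itself left undecided;

2) the corresponding threshold for arbitrary labels, which shows that convexity is then necessary as well as sufficient;

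3) a general time bound when the labels follow the model, nearly tight in nondegenerate hard cases under Gap-ETH;

4) the evaluation of the thresholds for concrete models.

## 2. Query-Level Framework for General Listwise Models

We use the query-level framework of Lan et al. (2009). A query is a matrix $Z$ whose rows $x_1,\dots,x_m\in\mathbb R^d$ describe its documents, together with a label $y$ from a finite set $\mathcal Y$. The label may be a permutation, a top-$k$ list or a click pattern. Queries are i.i.d., and nothing is assumed about the dependence among the documents of a query.

A linear ranker $w$ gives the score vector $Zw$. Lan et al. assume $\|w\|\le B$ and $\|x_j\|\le M$. We rescale so that $\|w\|\le1$ and $\|x_j\|\le R=BM$, and take $R>0$ rational. The scores then lie in $K=[-R,R]^m$.

A *listwise model* is a real-analytic map $p$ from an open cube $U=(-R_0,R_0)^m$, where $R<R_0\le\infty$, to the strictly positive probability vectors on $\mathcal Y$. For example, ListMLE with transformation function $\phi$ uses

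$$p_y(s)=\prod_{i=1}^m\frac{\phi(s_{y(i)})}{\sum_{j\ge i}\phi(s_{y(j)})}.\tag{1}$$

The *expected risk* is $L(w)=E[-\log p_y(Zw)]$. Let $Q_Z$ be the conditional law of the label. The *approximation error* is

$$\alpha=\min_{\|w\|\le1}E\,\mathrm{KL}(Q_Z\,\|\,p(Zw)),$$

so that $L(w)-\min L=E\,\mathrm{KL}(Q_Z\|p(Zw))-\alpha$.

Throughout, $p$ and $R$ are fixed. The positive constants $c,C$, the implied constants and the degrees of polynomials may depend on them, and hence on $m$. By Pinsker's inequality and the $\chi^2$ bound, every probability vector $q$ and every $s\in K$ satisfy

$$\tfrac12\|q-p(s)\|^2\le \mathrm{KL}(q\,\|\,p(s))\le C\|q-p(s)\|^2.\tag{2}$$

A *learner* receives $d$, an accuracy $\varepsilon\in(0,1/2)$, and sample queries with rational features. With probability at least $2/3$ it must output $w$ with $\|w\|\le1$ and $L(w)\le\min L+\varepsilon$. An *agnostic* learner does so for every distribution. A *well-specified* learner does so whenever $\alpha=0$.

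A learner has *cost* $T(d,\varepsilon)$ if it draws at most $T$ queries and runs in time $T$ times a polynomial in the bit length of the features. It is *efficient* if $T=\mathrm{poly}(d,1/\varepsilon)$.

For the upper bounds we assume that $p$ can be evaluated on compact sets to accuracy $\nu$ in time $\mathrm{poly}(1/\nu)$. The algorithms tolerate inverse-polynomial rounding errors, which we suppress. The lower bounds need no computability assumption.

## 3. Computational Analysis of Listwise Models

### 3.1. The Classification Theorem

**Definition 1.** *A point $s\in U$ is a* bend *if every neighborhood of $s$ contains points $a,b$ such that $p(a)=p(b)$ but $p$ is not constant on the segment $[a,b]$.*

*It is a* nondegenerate bend *if there are pairs $a_n\ne b_n$ tending to $s$, with $p(a_n)=p(b_n)$, whose directions $(b_n-a_n)/\|b_n-a_n\|_\infty$ converge to a vector $v$ with $\partial_v^2p(s)\neq0$.*

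A nondegenerate bend is a bend, because $p$ has a nonzero second derivative along $[a_n,b_n]$ for large $n$.

**Definition 2.** *The critical radii of $p$ are*

$$R_{\rm cvx}=\inf\{\|s\|_\infty:\ \nabla^2(-\log p_y)(s)\not\succeq0\text{ for some }y\},$$

$$R_{\rm bend}=\inf\{\|s\|_\infty:\ s\text{ is a bend}\},$$

*where the infimum of the empty set is $R_0$.*

We always have $R_{\rm cvx}\le R_{\rm bend}$. Indeed, if $p(a)=p(b)$ and every $p_y$ is log-concave on $[a,b]$, then $p_y\ge p_y(a)$ there. The probabilities sum to one, so equality holds.

**Theorem 1.** *Let $p$ be a listwise model and let $0<R<R_0$.*

*(a) If $R\le R_{\rm cvx}$, there is an efficient agnostic learner. If $R>R_{\rm cvx}$, there is none unless $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $R<R_{\rm bend}$, there is an efficient well-specified learner, which also succeeds whenever $\alpha\le c\,\varepsilon^C$. If $R>R_{\rm bend}$, there is no efficient well-specified learner unless $\mathrm{NP}=\mathrm{RP}$.*

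*(c) There is always a well-specified learner of cost $\mathrm{poly}(d)\,(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$. If $p$ has a nondegenerate bend $s$ with $\|s\|_\infty<R$, then under Gap-ETH no well-specified learner has cost $\mathrm{poly}(d)\,2^{o(1/\sqrt\varepsilon)}$.*

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). It asserts the following for some constants $\gamma,\gamma',D>0$. Given a 3-CNF formula with $n$ variables and at most $Dn$ clauses, no randomized algorithm running in time $2^{\gamma'n}$ can tell whether it is satisfiable or every assignment violates at least a fraction $\gamma$ of its clauses.

The proof uses three known facts. Call a set or function *definable* if it is given by a first-order formula over the reals using $+,\times,<$, real constants and restrictions of $p$ to compact cubes. The first two facts are the o-minimality and polynomial boundedness of restricted analytic functions (van den Dries, 1986).

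1) A definable subset of $\mathbb R$ is a finite union of points and intervals.

2) A definable function $h:(0,1)\to(0,\infty)$ satisfies $h(r)\ge r^C$ for some $C$ and all small $r$.

3) For convex $G$-Lipschitz losses on a Hilbert ball of radius $W$, $n$ steps of projected stochastic gradient descent (SGD) with averaging give expected excess risk $O(GW/\sqrt n)$ (Nemirovski et al., 2009).

If $R\le R_{\rm cvx}$, every loss is convex and Lipschitz on $K$, so Fact 3 gives the first half of (a). Section 3.2 proves the other upper bounds and Section 3.3 the lower bounds.

### 3.2. Upper Bounds

#### 3.2.1. Two Lemmas

The first lemma controls the effect of replacing part of an approximate level set by its convex hull.

**Lemma 1.** *Let $A\subset K$ have $\ell_\infty$-diameter at most $\rho$, and suppose that $\|p(a)-q\|\le\lambda$ for all $a\in A$. Let $s\in\operatorname{conv}A$.*

*(i) We have $\|p(s)-q\|\le\lambda+C\rho^2$.*

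*(ii) If $R<R_{\rm bend}$, there are constants $\rho_0,C_0>0$ such that $\|p(s)-q\|\le\lambda+\eta$ whenever $\rho\le\rho_0$, $\eta$ is sufficiently small, and $2\lambda<\eta^{C_0}$.*

*Proof.* By Carathéodory's theorem, $s=\sum_{i=0}^m t_ia_i$ with $a_i\in A$ and convex weights $t_i$. Taylor's formula gives $p(a_i)=p(s)+Dp(s)(a_i-s)+O(\rho^2)$. Averaging with the weights $t_i$ removes the linear term and proves (i).

In (ii), the compact set $K$ contains no bend. Hence there is $\rho_0>0$ such that $p$ is constant on $[a,b]$ whenever $a,b\in K$, $\|a-b\|_\infty\le\rho_0$ and $p(a)=p(b)$. Taking convex hulls does not increase diameter. By induction on the number of points, if $p$ is constant on a finite subset of $K$ of diameter at most $\rho_0$, it is constant on the convex hull.

Consider all $a_0,\dots,a_m\in K$ of diameter at most $\rho_0$, and all convex weights, for which

$$\Big\|p\Big(\sum_i t_ia_i\Big)-p(a_0)\Big\|\ge\eta .$$

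Let $h(\eta)$ be the minimum of $\max_i\|p(a_i)-p(a_0)\|$ over this compact set, or $1$ if the set is empty. The previous paragraph shows that $h(\eta)>0$. Since $h$ is definable, Fact 2 gives $h(\eta)\ge\eta^{C_0}$ for small $\eta$. Our points have $\max_i\|p(a_i)-p(a_0)\|\le2\lambda<h(\eta)$. Therefore $\|p(s)-p(a_0)\|<\eta$. □

The second lemma estimates the label distribution without finding a ranker. Let $w^*$ minimize $L$.

**Lemma 2.** *Let $\alpha\le\delta<1/2$. At cost $\mathrm{poly}(d,1/\delta)$ one can find a function $\hat q$, computable at the same cost, such that with probability at least $0.95$,*

$$E_Z\|\hat q(Z)-p(Zw^*)\|^2\le C\delta .$$

*Proof.* The function $t\mapsto p_y(Rt)$ extends holomorphically to a product of Bernstein ellipses around $[-1,1]$. Its Chebyshev coefficients therefore decay geometrically. Truncating at degree $k=O(\log(1/\delta))$ in each variable gives a polynomial $P_y$ with uniform error at most $\delta$. The coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Thus the coefficients of $P_y$ have absolute sum at most $C3^{mk}=\mathrm{poly}(1/\delta)$.

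Define the feature map

$$\Psi(Z)=\bigoplus_{0\le k_1,\dots,k_m\le k}\ \bigotimes_{j=1}^m(x_j/R)^{\otimes k_j}.$$

Its kernel is $\prod_j\sum_{i=0}^k(x_j\cdot x'_j/R^2)^i$, which is efficiently computable and bounded by $(k+1)^m$. Tensor powers of $w^*$ have norm at most one. Hence $P_y(Zw^*/R)$ is a linear function of $\Psi(Z)$ of norm $\mathrm{poly}(1/\delta)$.

Run kernel SGD over a ball of this radius, with squared loss against the indicator vector of the label. The risk of a function $\hat q$ is $E\|\hat q(Z)-Q_Z\|^2$ plus a constant. By (2), this squared distance is at most $C\delta$ for the polynomial above. By Fact 3, it is at most $C\delta$ in expectation for the output after $\mathrm{poly}(1/\delta)$ steps. Markov's inequality and a second use of (2) finish the proof. □

#### 3.2.2. The Learning Algorithm

The algorithm has parameters $\rho$ and $\lambda$. Put $\delta=\lambda^3$ and $\Lambda=32R^2\rho^{-2}\ln(2m/\delta)$. Let $\mathcal G$ be a grid in $K$ of mesh at most $\delta$. It has $\mathrm{poly}(1/\delta)$ points, since $m$ is fixed.

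1. Compute $\hat q$ as in Lemma 2.

2. Draw $\lceil12e^\Lambda\rceil$ independent guesses $\tilde w\sim\mathcal N(0,I/\Lambda)$.

3. For each guess define
$$A(Z)=\{s\in\mathcal G:\ \|s-Z\tilde w\|_\infty\le\rho/2,\ \ \|p(s)-\hat q(Z)\|\le2\lambda\},$$
replacing this set by $\{0\}$ if it is empty. On fresh queries, run $\lceil\lambda^{-2}\rceil$ steps of SGD over the unit ball for the convex objective
$$\Phi(w)=E\operatorname{dist}(Zw,\operatorname{conv}A(Z)).$$

4. Return the candidate with the least likelihood loss on a fresh validation sample.

A subgradient in step 3 is obtained by projecting onto the convex hull of polynomially many points, which takes polynomial time.

*Proof of the upper bounds in Theorem 1(b) and (c).* Assume $\alpha\le\delta$. Call a guess *accurate* if

$$\Pr_Z\big[\|Z\tilde w-Zw^*\|_\infty>\rho/4\big]\le2\delta .$$

If $\tilde w$ were drawn from $\mathcal N(w^*,I/\Lambda)$, the left side would have mean at most $2m\exp(-\Lambda\rho^2/(32R^2))=\delta$. The guess would then be accurate with probability at least $1/2$.

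The density of that Gaussian with respect to $\mathcal N(0,I/\Lambda)$ has second moment $e^{\Lambda\|w^*\|^2}\le e^\Lambda$. By Cauchy–Schwarz, each actual guess is accurate with probability at least $e^{-\Lambda}/4$. So some guess is accurate with probability at least $0.95$. Fix the first such guess, and assume that step 1 succeeded.

Call $Z$ *good* if

$$\|Z\tilde w-Zw^*\|_\infty\le\rho/4\quad\text{and}\quad\|\hat q(Z)-p(Zw^*)\|\le\lambda .$$

A query fails to be good with probability at most $2\delta+C\delta/\lambda^2\le C\lambda$. Our parameters will make $\delta\le\rho/4$ and $\lambda$ small. For good $Z$, the grid point nearest to $Zw^*$ then belongs to $A(Z)$, because $p$ is Lipschitz on $K$. Hence $\Phi(w^*)\le C\lambda$. By Fact 3 and Markov's inequality, the candidate $w$ has $\Phi(w)\le C\lambda$ with probability at least $0.95$.

For good $Z$, the set $A(Z)$ has diameter at most $\rho$, and on it $p$ is within $3\lambda$ of $p(Zw^*)$. Let $\eta=c\sqrt\varepsilon$ and choose the parameters as follows.

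- For (b), take $\rho=\rho_0$ and $\lambda=\min\{c\varepsilon,\eta^{C_0}/7\}$.
- For (c), take $\rho=c\sqrt\eta$ and $\lambda=c\varepsilon$.

In both cases Lemma 1 shows that $p$ is within $3\lambda+\eta$ of $p(Zw^*)$ on all of $\operatorname{conv}A(Z)$. Therefore, for good $Z$,

$$\|p(Zw)-p(Zw^*)\|\le3\lambda+\eta+C\operatorname{dist}(Zw,\operatorname{conv}A(Z)).$$

Distances in $K$ are bounded. Squaring and averaging over all queries thus gives $E\|p(Zw)-p(Zw^*)\|^2\le C(\eta^2+\lambda)$. By (2),

$$L(w)-\min L\le C(\eta^2+\lambda+\delta)\le\varepsilon/2 .$$

The loss is bounded, so by Hoeffding's inequality $O((\Lambda+1)/\varepsilon^2)$ validation queries estimate all candidate risks within $\varepsilon/4$, with probability at least $0.95$. The algorithm therefore succeeds with probability at least $0.8$.

Its cost is $e^\Lambda\,\mathrm{poly}(d,1/\varepsilon)$. In (b) we have $\Lambda=O(\log(1/\varepsilon))$, and in (c) we have $\Lambda=O(\varepsilon^{-1/2}\log(1/\varepsilon))$. □

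### 3.3. Lower Bounds

#### 3.3.1. Linear Constraints

The hypotheses of the lower bounds imply that $p$ is not constant. We first show that any such model can impose linear equations on $w$. Let $S_\tau=\{\tau,-\tau\}$ if $p$ is an even function, and $S_\tau=\{\tau\}$ otherwise.

**Lemma 3.** *For all but finitely many $\tau\in(0,1)$, there are rational points $\zeta_1,\dots,\zeta_J\in K$ and a constant $c>0$ such that*

$$\max_i\|p(t\zeta_i)-p(\tau\zeta_i)\|\ge c\operatorname{dist}(t,S_\tau)\qquad\text{for all }|t|\le1 .$$

*Proof.* Choose a rational $\zeta_1\in K$ with $p(\zeta_1)\ne p(0)$. The derivative of the nonconstant analytic curve $t\mapsto p(t\zeta_1)$ vanishes at finitely many points of $[-1,1]$. Let $\tau$ avoid them.

The equation $p(t\zeta_1)=p(\tau\zeta_1)$ has finitely many solutions in $[-1,1]$. Consider a solution $t\notin S_\tau$, and suppose that $p(t\zeta)=p(\tau\zeta)$ for all $\zeta\in K$. If $|t|\ne\tau$, then $p$ is invariant near the origin under a strict contraction, and so is constant. If $t=-\tau$, then $p$ is even, and so $t\in S_\tau$. Both cases are contradictions. Hence some rational $\zeta$ separates $t$ from $\tau$, and we add it to the list.

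The left side of the claimed inequality now vanishes only on $S_\tau$. Near $S_\tau$ it grows at least linearly, by the choice of $\tau$. Compactness gives the bound. □

For a rational vector $f$ with $\|f\|\le1$, to *pin $f\cdot w$ to $\tau$* means to draw $i$ uniformly and issue the query $Z=\zeta_if^\top$ with a label drawn from $p(\tau\zeta_i)$.

Both reductions pin a coordinate $w_0$ to a rational $\tau$ allowed by Lemma 3. If $p$ is even, $w$ and $-w$ make the same predictions, and we may assume $w_0\ge0$. Thus in all cases $\operatorname{dist}(w_0,S_\tau)=|w_0-\tau|$.

#### 3.3.2. Labels Generated by the Model

*Proof of the lower bounds in Theorem 1(b) and (c).*

**Equations.** Take a 3-CNF formula in which every variable occurs, and encode truth values as $\pm1$. For a clause with literals $\ell_1,\ell_2,\ell_3$, write

$$\ell_1+\ell_2+\ell_3=\xi_\star+\xi'+\xi'',$$

where $\xi_\star$ is a sign variable shared by all clauses and $\xi',\xi''$ are new sign variables. A satisfying assignment extends to a solution with $\xi_\star=1$. Conversely, the system is invariant under a global change of sign, and when $\xi_\star=1$ each satisfied equation gives a satisfied clause.

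Let $N$ be the total number of variables. It is linear in the number of clauses, and there are at most $N$ equations. Write each equation as $u\cdot\xi=0$, where $\|u\|_1\le1$ and $6u$ is an integer vector.

**Queries.** Let $s^\circ$ be a bend with $\|s^\circ\|_\infty<R$. Choose a closed cube $V$ centered at $s^\circ$ and a rational $\tau<1$ such that

$$R':=\max_{s\in V}\|s\|_\infty/\tau<R,$$

with both $\tau$ and $\tau/2$ allowed by Lemma 3. Put $\kappa=\sqrt{(1-\tau^2)/N}$. Below we will choose $a,b\in V$ with $p(a)=p(b)$ and $\|b-a\|_\infty\le(R-R')\kappa$.

We work in dimension $N+1$, with basis $e_0,\dots,e_N$, and mix three kinds of queries equally.

- Pin $w_0$ to $\tau$.
- Draw an equation $u$, and pin $\frac12(e_0+\tau u)\cdot w$ to $\tau/2$.
- Draw an equation and one of its six terms, with variable $k$. Issue
$$Z=\frac{a+b}{2\tau}\,e_0^\top+\frac{b-a}{2\kappa}\,e_k^\top$$
with a label drawn from $p(a)$.

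Rows of the third kind have norm at most $(R+R')/2<R$. If $\xi$ solves the equations, the unit vector $w^*=(\tau,\kappa\xi)$ produces all the label laws exactly. In particular, on the third kind $Zw^*$ is $a$ or $b$, and the label law does not reveal which.

Let $\mathcal E(w)=E\|p(Zw)-Q_Z\|^2$ and

$$\Delta(t)=\Big\|p\Big(\frac{a+b}2+t\,\frac{b-a}2\Big)-p(a)\Big\|.$$

We claim that in the satisfiable case every $w$ in the unit ball obeys

$$\mathcal E(w)\ge c\Big[(w_0-\tau)^2+E_u(u\cdot w)^2+E_k\,\Delta(w_k/\kappa)^2\Big].\tag{3}$$

Lemma 3 gives the first term. Replacing $w_0$ by $\tau$ keeps the scores in $K$ and changes each prediction by at most $C|w_0-\tau|$. After this replacement, the third kind has residual $\Delta(w_k/\kappa)$. In the second kind, the pinned quantity becomes $\tau(1+u\cdot w)/2\ge0$, whose distance from $S_{\tau/2}$ is $\tau|u\cdot w|/2$. Lemma 3 and the triangle inequality now give (3).

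**Decoding at an arbitrary bend.** For $r\in(0,1)$, define

$$h(r)=\max\Big\{\min_{|t|\le1-r}\Delta(t):\ a,b\in V,\ p(a)=p(b),\ \|a-b\|_\infty\le r\Big\}.$$

Since $s^\circ$ is a bend, $V$ contains a segment of length at most $r$ on which $p$ is not constant and has equal values at the endpoints. By analyticity, this value is taken only finitely often on the segment. Choosing two consecutive occurrences shows that $h(r)>0$. Fact 2 then gives $h(r)\ge r^C$ for small $r$.

Take a maximizing pair $a,b$ for $r=N^{-2}$. It is short enough when $N$ is large. Each equation and each variable is drawn in (3) with probability at least $1/(6N)$. So, for a sufficiently large constant $C_1$, the bound $\mathcal E(w)\le N^{-C_1}$ implies

$$|w_0-\tau|\le N^{-2},\qquad |u\cdot w|\le N^{-2},\qquad |w_k/\kappa|>1-N^{-2}$$

for all equations $u$ and all $k\ge1$. On the other hand, the norm bound gives

$$\sum_{k=1}^N(w_k/\kappa)^2\le N\,\frac{1-w_0^2}{1-\tau^2}\le N+O(1/N).$$

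Together these inequalities force $|w_k/\kappa|=1+O(1/N)$ for every $k$. The signs $\hat\xi_k=\operatorname{sign}w_k$ therefore satisfy $u\cdot\hat\xi=O(1/N)$. Since $6u\cdot\hat\xi$ is an integer, $\hat\xi$ solves every equation when $N$ is large.

**Decoding at a nondegenerate bend.** Let $v$ be the limiting direction in Definition 1. Choose $V$ small enough that, for some label $y$ and some ball $W$ around $v$, we have $|\partial_{v'}^2p_y|\ge c$ on $V$ for all $v'\in W$.

Consider the pairs with equal $p$-values and direction in $W$ that lie in the concentric cube of half the size of $V$. Their lengths form a definable set accumulating at $0$. By Fact 1, this set contains an interval $(0,r_0)$. For large $N$ we may thus choose such a pair with $b-a=2\beta\kappa v'$, where $\|v'\|_\infty=1$ and $\beta$ is a small constant.

The function $t\mapsto p_y(\frac{a+b}2+\beta tv')-p_y(a)$ vanishes at $\pm\kappa$. Its second derivative is bounded away from zero on $[-1,1]$. The error formula for linear interpolation gives

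$$\Delta(w_k/\kappa)\ge c\,|w_k^2-\kappa^2|.$$

Suppose that $\hat\xi$ violates an equation $u$, so that $|u\cdot\hat\xi|\ge1/6$. If all its variables satisfy $|w_k-\kappa\hat\xi_k|\le\kappa/12$, then $|u\cdot w|\ge\kappa/12$. Otherwise one of them has $|w_k^2-\kappa^2|\ge\kappa^2/12$. In either case the equation contributes at least $c\kappa^4$ to the averages in (3). Hence the fraction of violated equations is at most $CN^2\mathcal E(w)$.

**Simulation with rational data.** Suppose the formula is satisfiable, and let a well-specified learner have cost $T=T(N+1,\varepsilon)$. Only a bounded number of real parameters in the construction need rounding: the vectors $(a+b)/(2\tau)$ and $(b-a)/(2\kappa)$, and the label laws. Round them to precision $\nu=c\min\{\varepsilon,1/T\}$.

Let $\mathcal D'$ have the rounded features $Z'$ and labels drawn from $p(Z'w^*)$. This distribution is exactly well specified. Let $\mathcal D''$ have the rounded features and the rounded label laws. It can be sampled without knowing $\xi$, and it is within $C\nu$ of $\mathcal D'$ in total variation.

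The learner draws at most $T$ queries. When run on $\mathcal D''$, it therefore returns, with probability at least $1/2$, a vector whose excess risk on $\mathcal D'$ is at most $\varepsilon$. By (2), that vector has $\mathcal E(w)\le C\varepsilon$.

The rounded parameters need not be computed. We try all $\nu^{-O(1)}$ possibilities, stop each run at its time limit, and check each decoded assignment against the formula. This takes time $(NT/\varepsilon)^{O(1)}$, with an exponent independent of $N$, $\varepsilon$ and $T$.

At an arbitrary bend, take $\varepsilon=cN^{-C_1}$. An efficient learner then finds satisfying assignments in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$.

At a nondegenerate bend, take $\varepsilon=c\gamma/N^2$. A learner of cost $\mathrm{poly}(d)2^{o(1/\sqrt\varepsilon)}$ then finds, in time $2^{o(N)}$, an assignment violating less than a fraction $\gamma$ of the clauses. This contradicts Gap-ETH. □

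#### 3.3.3. Arbitrary Labels

*Proof of the lower bound in Theorem 1(a).*

**A cubic loss.** Since $R>R_{\rm cvx}$, there are $s^\circ$ with $\|s^\circ\|_\infty<R$ and a direction $v$ such that one of the functions $f_y(t)=-\log p_y(s^\circ+tv)$ has $f_y''(0)<0$.

These functions cannot all be polynomials of degree at most two. Otherwise $\sum_ye^{-f_y}=1$ would extend to the whole real line, although one term is unbounded. After moving $s^\circ$ slightly along $v$, we may thus also assume that some $f_y'''(0)\ne0$. Differentiating the same identity twice gives $\sum_yp_yf_y''=\sum_yp_y(f_y')^2\ge0$, so some label has $f_y''(0)>0$.

Take $y$ with $f_y'''(0)\ne0$. At zero, the function $f_y(\pm t)+2f_y(\mp t/2)$ has first derivative $0$ and third derivative $\pm\frac34f_y'''(0)$. Choose the sign that makes the latter negative. Second derivatives of both signs are available, so we can cancel the second derivative by adding a nonnegative multiple of some $f_{y'}(t)+f_{y'}(-t)$. Normalizing the weights gives

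$$F(t)=\sum_{i=1}^4\pi_if_{y_i}(\theta_it)=F(0)-A_0t^3+O(t^4),$$

where $\pi$ is a probability vector, $|\theta_i|\le1$ and $A_0>0$.

**A hard cubic form.** We use the form of Nesterov (2003). Let $H$ be the nonempty edge set of a graph with $N$ vertices and clique number $\omega$. Write $w=(w_0,\bar w)$, where $\bar w$ has one coordinate for each vertex and each edge, and put $\Gamma(w)=\sum_{ij\in H}w_iw_jw_{ij}$.

The theorem of Motzkin and Straus (1965) says that the maximum of $\sum_{ij\in H}t_it_j$ over the probability simplex is $\frac12(1-1/\omega)$. Optimizing the edge coordinates by Cauchy–Schwarz gives

$$\max_{\bar w\ne0}\frac{27\,\Gamma(w)^2}{2\|\bar w\|^6}=1-\frac1\omega .\tag{4}$$

For each edge $ij$ and signs $\epsilon_1,\epsilon_2$, let $u=\epsilon_1\epsilon_2(e_i+\epsilon_1e_j+\epsilon_2e_{ij})$. These $4|H|$ vectors satisfy $\sum_u(u\cdot w)^3=24\,\Gamma(w)$.

**Queries.** Choose $\tau$ allowed by Lemma 3 with $\|s^\circ\|_\infty<\tau R$. Put $\beta=N^{-5}$ and $\mu=\beta^8$. With probability $1-\mu$, pin $w_0$ to $\tau$. With probability $\mu$, draw $u$ uniformly and $i\sim\pi$, and issue

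$$Z=(s^\circ/\tau)\,e_0^\top+\beta\theta_i\,vu^\top$$

with label $y_i$. For large $N$ the rows have norm less than $R$. The mean loss on these last queries is

$$G(w)=F(0)-\frac{6A_0\beta^3}{|H|}\,\Gamma(w)+O\big(\beta^4+|w_0-\tau|\big).$$

**Decoding.** Let $w^\circ$ maximize $\Gamma$ among unit vectors with $w_0=\tau$. Suppose that $L(w)\le L(w^\circ)+2\mu\beta^4$.

Since $G$ is bounded, the excess loss of $w$ on the pinning queries is $O(\mu)$. By (2) and Lemma 3, $|w_0-\tau|=O(\beta^4)$. That excess loss is also nonnegative, so $G(w)\le G(w^\circ)+2\beta^4$. It follows that

$$\Gamma(w)\ge\Gamma(w^\circ)-O(N^{-3}),\qquad\|\bar w\|^2\le1-\tau^2+O(\beta^4).$$

The ratio in (4) at $w$ is then at least $1-1/\omega-O(N^{-3})$. For large $N$ this exceeds $1-1/(\omega-1)$, so $w$ certifies that the graph has a clique of size $\omega$.

Finally, take $\varepsilon=\mu\beta^4$. Rounding the boundedly many real parameters to precision $c\varepsilon$ changes every risk by at most $\varepsilon/2$. As before, we try all roundings and check the resulting certificates. An efficient agnostic learner thus puts the clique problem in RP. □

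### 3.4. Discussion

Theorem 1 reduces the complexity of training to a calculation about $p$. Table 1 collects the results derived below.

*Table 1. Critical radii of listwise models ($m\ge2$).*

| Model | $R_{\rm cvx}$ | $R_{\rm bend}$ |
|---|---|---|
| ListMLE, exponential $\phi$ | $\infty$ | $\infty$ |
| ListMLE, power $\phi$, including linear | $0$ | $R_0$ |
| ListMLE, other $\phi$, including sigmoid | $0$ | $0$ |
| Logistic comparisons flipped at rate $\eta$ ($m=2$) | $\frac14\ln\frac{1-\eta}{\eta}$ | $\infty$ |
| Total number of clicks | $0$ | $0$ |
| Single-peaked clicks | in $(0,1)$ | $1$ |

#### 3.4.1. Different Transformation Functions

Consider model (1), with $\phi$ analytic and positive and $\phi'>0$. Put $g=\log\phi$. Then $p(a)=p(b)$ exactly when $g(a_j)-g(b_j)$ does not depend on $j$.

- *Only exponential transformations have $R_{\rm cvx}>0$.*

  The loss is constant on the diagonal $s=t\mathbf1$. If its Hessian is positive semidefinite there, the Hessian annihilates $\mathbf1$, so the gradient is constant along the diagonal. The partial derivative for the top-ranked document is $(1/m-1)g'(t)$. Hence $g'$ is constant. Conversely, the exponential gives a convex loss.

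- *Exponential and power transformations have no bends.*

  The function $1/g'$ is affine exactly when $\phi$ is a multiple of $e^{kt}$ or of $(1+\lambda t)^{k/\lambda}$, with $k>0$ and $\lambda\ne0$. This is the Box–Cox family, also used in survival analysis (Yau & McGilchrist, 1999). Each of its level sets is the intersection of $U$ with a line.

- *Every other transformation has nondegenerate bends arbitrarily near the origin.*

  Here $\chi=g''/(g')^2=-(1/g')'$ is not constant near zero. Choose $s$ near the origin with $\chi(s_1)\ne\chi(s_2)$. The curve $t\mapsto(g^{-1}(g(s_j)+t))_j$ lies in a level set and has tangent $v_j=1/g'(s_j)$. The log-odds $g(s_1)-g(s_2)$ is a smooth function of $p(s)$, and its second derivative along $v$ is $\chi(s_1)-\chi(s_2)\neq0$. Since $\partial_vp(s)=0$, this forces $\partial_v^2p(s)\ne0$.

The three transformations compared by Lan et al. (2009) therefore fall into three different classes. The linear one, which their bounds favor, is efficiently trainable when the model holds and NP-hard to train otherwise. For the sigmoid, even when the model holds, the cost is exponential in $\tilde\Theta(1/\sqrt\varepsilon)$ under Gap-ETH.

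#### 3.4.2. Different Forms of Feedback

Let $\sigma$ be the logistic function.

- *Label noise creates a finite threshold.*

  Let the first of two documents win with probability $\eta+(1-2\eta)\sigma(t)$, where $t=s_1-s_2$ and $0<\eta<1/2$. The level sets are lines, so there are no bends. With $k=\ln\frac{1-\eta}\eta$, the loss of this label has second derivative $\sigma'(t)-\sigma'(t+k)$. This is negative exactly when $t<-k/2$, and the other label is symmetric. Hence $R_{\rm cvx}=k/4$.

- *Interactions among documents do not by themselves create bends.*

  Suppose the user selects document $j$ with weight $e^{\psi_j(s)}$ and selects nothing with weight $1$. If the analytic map $\psi$ has an invertible Jacobian everywhere, then $p$ is locally injective and has no bends. Theorem 1(b) applies even if $\psi$ is neither monotone nor globally injective.

- *Aggregating feedback can create bends.*

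  Let the documents be clicked independently with probabilities $\sigma(s_j)$. Observing every click gives a convex loss. If only their number is observed, $(t,-t,0,\dots,0)$ and its negative give the same label law. Along this line the probability of no click is proportional to $\sigma(t)\sigma(-t)$, so the origin is a nondegenerate bend.

- *One model can pass through all three regimes as $R$ grows.*

  Observe independent clicks with probabilities $\sigma(4s_j-2s_j^2)$. Both losses of a document are strictly convex near $s_j=0$, while the no-click loss has a negative second derivative at $s_j=1$. Thus $0<R_{\rm cvx}<1$. The model is injective on $(-1,1)^m$ and symmetric about $s_j=1$, so $R_{\rm bend}=1$.

## 4. Conclusions and Future Work

We have classified analytic listwise models, at fixed list length and with finitely many labels, by the cost of learning a norm-bounded linear ranker under the likelihood loss. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the findings are: (1) for arbitrary labels, efficient training is possible exactly when the loss is convex on the score range; (2) for labels generated by the model, it is possible when the score range contains no bend, and impossible when its interior contains one; (3) in the latter case, if the bend is nondegenerate and Gap-ETH holds, the cost is exponential in $\tilde\Theta(1/\sqrt\varepsilon)$.

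The boundary case $R=R_{\rm bend}$ is not decided here. The polynomial in Theorem 1(b) has a degree that depends on $p$, $R$ and $m$, so families of models with growing list length need a further analysis. Our lower bounds concern finding a linear ranker with small likelihood loss. Predicting the label distribution of a well-specified model is always efficient by Lemma 2, and a corresponding classification for measures such as NDCG remains to be found.
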